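# Choosing the number of clusters with the Noble–Rajkowski score: non-Gaussianity against space-filling loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noble and Rajkowski proposed a parameter-free score for choosing the number of clusters in $K$-means and in hierarchical clustering. We study the rule that maximises it over all $K\le n$. The data are a growing independent sample from a bounded, almost everywhere continuous density on $\mathbb R^d$ with a moment of order greater than two.

For globally optimal $K$-means the outcome is governed by the mean negentropy of the clusters. If it is below a constant $\ell_d^-$ for some $K$, the selected number stays bounded. A value of $K$ for which it exceeds a constant $\ell_d^+$ is eventually never selected, however well the clusters are separated. Both constants are $\frac12\ln d+O(1)$. They coincide for $d=1,2$, where they are the negentropies of an interval and of a regular hexagon.

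When the negentropy is below an absolute constant times the square of the smallest cluster weight, the rule recovers the number of clusters exactly, in every dimension. For Ward's dendrogram and well-separated bounded groups we prove the same threshold on the line, and exact recovery of nearly Gaussian groups in every dimension.

## 1 Introduction

A clustering method such as $K$-means or Ward's method returns one partition for each $K=1,\dots,n$, and some rule has to pick one of them. Noble and Rajkowski (2019) obtained such a rule from the posterior of a Bayesian mixture of Gaussians. They established invariance and monotonicity properties of their score, but did not determine what it selects.

The unregularised version of the score also appears as the negentropy increment of Lago-Fernández and Corbacho (2010) and as the cross-entropy cost of Tabor and Spurek (2014). The closest consistency results known to us concern other procedures. Baudry (2015) treats a classification likelihood with a bounded number of classes and compact parameter sets. Rajkowski (2019) treats the most probable partition when the within-cluster covariance is known. Coraggio and Coretto (2023) compare candidate clusterings by a related quadratic score.

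The difficulty is that the score has no real penalty for large $K$. When clusters are cut into small pieces, the gain in variance cancels the loss in entropy. We show that what remains is a constant that reflects the shape of the pieces, and that the true clustering has to beat this constant.

### 1.1 Contribution and Results

Let $X_1,X_2,\dots$ be independent with law $P$ on $\mathbb R^d$. Both $d$ and $P$ are fixed as $n\to\infty$. Throughout the article we assume:

**(A)** $P$ has a bounded, almost everywhere continuous density $f$, and $\mathbb E\|X_1\|^s<\infty$ for some $s>2$.

For $I\subset[n]$ let $p_I=|I|/n$. Let $m_I$ be the mean of $(X_i)_{i\in I}$, let $V_I$ be its covariance matrix about $m_I$, and put $\hat V=V_{[n]}$. The score of a partition $\mathcal I$ of $[n]$ is
$$\mathcal D(\mathcal I)=\sum_{I\in\mathcal I}p_I\ln\rho_I,\qquad \rho_I=\frac{p_I}{\sqrt{\det\Lambda_I}},\qquad \Lambda_I=V_I+\frac{\hat V}{|I|}.$$
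Maximising it is the same as minimising the *deficit*
$$\hat J(\mathcal I)=\tfrac d2\ln(2\pi e)+\int f\ln f-\mathcal D(\mathcal I).$$

Let $W(\mathcal I)=\sum_I p_I\operatorname{tr}V_I$. We consider two paths $(\mathcal I_{n,K})_{K\le n}$ of partitions.

- On the *$K$-means path*, $\mathcal I_{n,K}$ minimises $W$ among all partitions into $K$ clusters.
- On the *Ward path*, $\mathcal I_{n,n}$ consists of singletons, and each step merges the two clusters that increase $W$ least.

In both cases $\hat K_n$ is any maximiser of $\mathcal D(\mathcal I_{n,K})$ over $1\le K\le n$.

The *negentropy* $J(Q)$ of a law $Q$ is its Kullback–Leibler divergence from the Gaussian law with the same mean and covariance. The uniform law on a ball has negentropy
$$c_d=\ln\Gamma(1+\tfrac d2)-\tfrac d2\ln\tfrac{d+2}{2e}=\tfrac12\ln(\pi d)-1+o(1).$$
In Section 2 we define constants $\ell_d^\pm$ that depend only on $d$. They satisfy $c_d\le\ell_d^-\le\ell_d^+\le c_d+\ln2$, and
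$$\ell_1^-=\ell_1^+=c_1=\tfrac12\ln\frac{\pi e}{6}\approx0.1765,\qquad \ell_2^-=\ell_2^+=\ln\frac{5\pi e}{18\sqrt3}\approx0.3145 .$$

**Theorem 1.** *Under (A), almost surely, the following holds for all sequences $K_n\to\infty$ with $K_n\le n$.*

*(a) On the $K$-means path, $\liminf\hat J(\mathcal I_{n,K_n})\ge\ell_d^-$. If $K_n=o(n^{d/(d+2)})$, then also $\limsup\hat J(\mathcal I_{n,K_n})\le\ell_d^+$.*

*(b) On the Ward path, $\liminf\hat J(\mathcal I_{n,K_n})\ge c_d$. If $d=1$ and $K_n=o(n^{1/3})$, then $\hat J(\mathcal I_{n,K_n})\to c_1$.*

For a finite partition $\mathcal A$ of $\mathbb R^d$ put $J_P(\mathcal A)=\sum_AP(A)\,J\big(P(\cdot\mid A)\big)$. An *optimal $K$-partition* is the Voronoi partition of a $K$-point set that minimises the expected squared distance to $X_1$. Let $J_K^-$ and $J_K^+$ be the infimum and supremum of $J_P$ over the optimal $K$-partitions.

We call $P=\sum_{k\le K_0}p_kQ_k$ a *separated mixture* if, for some $R$, the supports of the $Q_k$ have diameter at most $R$ and their convex hulls are at least $4R/\sqrt w$ apart. Here $w=\min p_k$. We then write $\bar J=\sum p_kJ(Q_k)$.

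**Theorem 2.** *Under (A), the following holds almost surely.*

*(a) On the $K$-means path, suppose that $J_K^+<\ell_d^-$ for some $K$. Then $\hat K_n$ is bounded, and every value $L$ that it takes infinitely often satisfies $J_L^-\le\inf_KJ_K^+$.*

*(b) On the $K$-means path, every $K$ with $J_K^->\ell_d^+$ is selected only finitely often.*

*(c) For a separated mixture, both paths eventually consist of the true groups at level $K_0$.*

- *On the $K$-means path, $\hat K_n$ is bounded if $\bar J<\ell_d^-$, and eventually differs from $K_0$ if $\bar J>\ell_d^+$.*
- *On the Ward path, $\hat K_n$ is bounded if $\bar J<c_d$, and eventually differs from $K_0$ if $d=1$ and $\bar J>c_1$.*

Suppose that $d\le2$ and $J_K^-=J_K^+=J_K$ for all $K$. Then $\hat K_n$ eventually minimises $J_K$ if some $J_K$ is below the threshold, and $\hat K_n\to\infty$ if every $J_K$ is above it. Only the case in which the minimum equals the threshold is left out.

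The third theorem gives conditions under which the rule is exactly right. Its first part assumes no parametric model.

**Theorem 3.** *Under (A), in each of the following cases, almost surely $\hat K_n=K_0$ for all large $n$.*

*(a) The path is the $K$-means path, and for some $w>0$ every optimal $K_0$-partition $\mathcal A$ satisfies*
$$\min_{A\in\mathcal A}P(A)\ge w,\qquad J_P(\mathcal A)\le10^{-9}w^2 .$$

*(b) The path is the $K$-means path, and $P=\sum_{k\le K_0}p_k\mathcal N(\mu_k,\Sigma_k)$ has weights in $[w,w']$, covariance eigenvalues in $[\sigma^2/\kappa,\sigma^2]$, and*
$$\min_{k\ne l}\|\mu_k-\mu_l\|^2\ge C_*\sigma^2\Big(\frac{w'}w+\ln\frac{\kappa d'}{w}\Big).$$
*Here $C_*$ is an absolute constant, $d'=1$ if the $\Sigma_k$ are equal, and $d'=d$ otherwise.*

*(c) The path is the Ward path, and $P$ is a separated mixture. Each $Q_k$ satisfies $\mathbb E\|X-\mathbb EX\|^4\le B(\mathbb E\|X-\mathbb EX\|^2)^2$, and $\bar J\le c(d,B)\,w$ for a suitable constant $c(d,B)>0$.*

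For equal weights and covariances $\sigma^2I$, part (b) asks for a separation of order $\sigma\sqrt{\ln K_0}$, whatever the dimension. Parts (a) and (c) tolerate a fixed amount of misspecification. In contrast, the posterior number of components of a finite mixture model can diverge under arbitrarily small misspecification (Cai, Campbell and Broderick, 2021).

Several ingredients come from quantization theory, which Sugar and James (2003) already used to choose $K$ by a different rule. The constant $c_1$ is due to Gish and Pierce (1968). Zamir and Feder (1996) identified the space-filling loss of a lattice quantizer with the non-Gaussianity of its cell. Our computation in the plane follows Fejes Tóth (1953) and Newman (1982); Gruber (2001) proved stability of the hexagonal pattern.

## 2 The threshold constants

### 2.1 Basic definitions

**Notation.** We write $\operatorname{vol}$ for Lebesgue measure and $\omega_d$ for the volume of the unit ball. For a bounded set $A$ of positive volume, $\operatorname{Cov}A$ and $J(A)$ refer to the uniform law on $A$, so that
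$$J(A)=\tfrac d2\ln(2\pi e)+\tfrac12\ln\det\operatorname{Cov}A-\ln\operatorname{vol}A .$$
For a cube $S$, $J_S(\mathcal A)$ means $J_P(\mathcal A)$ with $P$ uniform on $S$. For a finite set $F$, $\delta_F$ is the distance to $F$ and $\operatorname{Vor}F$ is its Voronoi partition.

Negentropy is affine invariant, and a ball has the least second moment among sets of its volume. Hence $J(A)\ge c_d$, with equality only for ellipsoids, up to null sets. Stirling's inequality gives $c_d\ge\frac12\ln(\pi(d+2))-1>0.1$.

By John's theorem there is $C_d$ with two properties for every convex body $A$. First, $J(A)\le C_d$. Second, an affine function with mean $0$ and variance $1$ on $A$ is bounded by $C_d$ on $A$.

Define Zador's constant $G_d$ by $dG_d=\inf_F|F|^{2/d}\int_{[0,1]^d}\delta_F^2$. Under (A) the integral $\zeta=\int f^{d/(d+2)}$ is finite, and Zador's theorem (Graf and Luschgy, 2000, Theorem 6.2) states that
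$$K^{2/d}\min_{|F|\le K}\int\delta_F^2\,dP\longrightarrow dG_d\,\zeta^{1+2/d}.\tag{2.1}$$

**Definition.** For a cube $S$ and a finite set $F\subset\mathbb R^d$ let
$$t_S(F)=\frac{|F|^{2/d}\int_S\delta_F^2}{dG_d(\operatorname{vol}S)^{1+2/d}}\ \ge1 .$$
Consider all sequences $F_m$ with $|F_m|\to\infty$ and $t_S(F_m)\to1$. We define $\ell_d^-$ and $\ell_d^+$ as the infimum and supremum of the limit points of $J_S(\operatorname{Vor}F_m)$. By scaling, they do not depend on $S$.

### 2.2 Properties of the constants

**Property 1.** *We have $c_d\le\ell_d^-\le\ell_d^+\le\frac d2\ln(2\pi eG_d)\le c_d+\ln2$, and $\ell_1^\pm=c_1$.*

*Proof.* The lower bound follows from $J(A)\ge c_d$. Let $S$ be the unit cube. We use $\det V\le(\operatorname{tr}V/d)^d$, Jensen's inequality, and the bound $\ln|F|$ on the entropy of the cell volumes. They give
$$J_S(\operatorname{Vor}F)\le\tfrac d2\ln(2\pi e)+\tfrac d2\ln\Big(\frac1d\int_S\delta_F^2\Big)+\ln|F|=\tfrac d2\ln\big(2\pi eG_d\,t_S(F)\big).$$
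The random coding bound of Zador (1982) is $dG_d\le\Gamma(1+\frac2d)\,\omega_d^{-2/d}$. It yields
$$\tfrac d2\ln(2\pi eG_d)\le c_d+\tfrac d2\ln\Gamma(2+\tfrac2d).$$
For $d\ge2$ the last term is at most $\ln2$, by convexity of $\ln\Gamma$. For $d=1$ we have $G_1=1/12$, so $\frac12\ln(2\pi eG_1)=c_1$. ∎

For $d=3$, the body-centred cubic lattice gives $G_3\le19/(192\sqrt[3]2)$, so both constants lie in $[0.410,0.441]$.

**Property 2.** *We have $\ell_2^-=\ell_2^+=\ln(\pi e\kappa_6)$, where $\kappa_6=5/(18\sqrt3)$.*

*Proof.* We use three classical facts (Fejes Tóth, 1953; Newman, 1982).

- A convex $m$-gon $A$ has second moment at least $\kappa_m(\operatorname{vol}A)^2$ about any point, where $\kappa_m=\frac1{2m}\big(\cot\frac\pi m+\frac13\tan\frac\pi m\big)$.
- In a tiling of a square by convex polygons, the average number of sides is at most six.
- $2G_2=\kappa_6$.

The upper bound is therefore Property 1. For the lower bound, apply the first fact to an affine image of $A$ with scalar covariance. This gives
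$$J(A)\ge\ln(\pi e\kappa_m)\quad\text{for every convex $m$-gon }A.\tag{2.2}$$
Since $\kappa_m\ge\kappa_6$ for $m\le6$, it suffices to show that cells with at least seven sides cover a vanishing area.

For $m=3,\dots,7$ the values of $1/\kappa_m$ are $5.196,\ 6,\ 6.178,\ 6.235,\ 6.258$ to three decimals, and always $1/\kappa_m\le2\pi$. Therefore
$$1/\kappa_m\le1/\kappa_6+0.04\,(m-6)-0.01\cdot\mathbf 1_{m\ge7}.$$
Let $S$ be the unit square, $k=|F|$ and $t=t_S(F)$. Let the cells $A$ of $\operatorname{Vor}F$, intersected with $S$, have $m_A$ sides, and let $N$ of them have $m_A\ge7$. By the Cauchy–Schwarz inequality,
$$1\le\Big(\sum_A\kappa_{m_A}(\operatorname{vol}A)^2\Big)\sum_A\frac1{\kappa_{m_A}}\le\frac{t\kappa_6}{k}\Big(\frac k{\kappa_6}-0.01N\Big).$$
Thus $N/k\to0$ as $t\to1$. The same inequality, restricted to these $N$ cells, bounds the square of their total area by $2\pi t\kappa_6N/k$. ∎

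## 3 The derivation

Let $P_n$ be the empirical measure. We work on an event of probability one on which $P_n\to P$ weakly, the conclusion of Lemma 3.1 below holds, and so do the countably many laws of large numbers that we use. All further arguments are deterministic. They therefore apply to data-dependent $K_n$ and along subsequences. In this section constants may depend on $P$.

### 3.1 Levels with many clusters

**Notation.** Fix $\alpha=(d+1)/(d+2)$ and $\beta\in(\alpha,1)$. The symbol $\omega(\xi)$ denotes any quantity that does not depend on $n$ and tends to $0$ with $\xi$.

For small $\xi>0$, Vitali's covering theorem provides finitely many disjoint closed cubes $S_j$ and numbers $f_j>0$ such that
$$f_j\le f\le(1+\xi)f_j\ \text{ on }S_j,\qquad \sum_jP(S_j)\ge1-\xi,\qquad \sum_j\int_{S_j}f^{d/(d+2)}\ge(1-\xi)\zeta.\tag{3.1}$$

**Proposition 1.** *If $W(\mathcal I_n)\to0$, then $\liminf\hat J(\mathcal I_n)\ge c_d$. If $W(\mathcal I_n)=O(n^{-2\alpha/d})$, then $\hat J(\mathcal I_n)\to\infty$.*

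**Proposition 2.** *Let $\mathcal I_n$ be induced by a partition $\mathcal A_n$ of $\mathbb R^d$ into $K_n\le n^\alpha$ convex cells. Assume that $W(\mathcal I_n)=O(K_n^{-2/d})$ and that $\max_{A\in\mathcal A_n}\operatorname{diam}(A\cap S_j)\to0$ for each $j$. Then, for large $n$,*
$$\hat J(\mathcal I_n)-\sum_jP(S_j)J_{S_j}(\mathcal A_n)\ge-\omega(\xi).$$
*If $K_n=o(n^{d/(d+2)})$, the left-hand side is also at most $\omega(\xi)$ for large $n$.*

**Proposition 3.** *Let $K_n\to\infty$ with $K_n\le n^\alpha$, and let $F_n$ be the set of cluster means at level $K_n$ of the $K$-means path. Let $F_{n,j}\subset F_n$ consist of the points whose cells meet $S_j$. Then $\sup_{S_j}\delta_{F_n}\to0$ for each $j$. Moreover, for large $n$, the cubes with $t_{S_j}(F_{n,j})>1+\sqrt\xi$ have total probability $O(\sqrt\xi)$.*

*Proof of Theorem 1.* By Lemma 3.2 below, $W(\mathcal I_{n,K})\le CK^{-2/d}$ on both paths.

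(a) Proposition 1 deals with $K_n>n^\alpha$, so let $K_n\le n^\alpha$. An optimal clustering is induced by $\operatorname{Vor}F_n$. The first assertion of Proposition 3 gives the diameter condition of Proposition 2, and shows that $|F_{n,j}|\to\infty$.

By the definition of $\ell_d^\pm$, on every cube with $t_{S_j}(F_{n,j})\le1+\sqrt\xi$ we eventually have
$$\ell_d^--\omega(\xi)\le J_{S_j}(\operatorname{Vor}F_n)\le\ell_d^++\omega(\xi).$$
The other cubes have probability $O(\sqrt\xi)$, and on them $0\le J_{S_j}\le C_d$. We apply Proposition 2 and let $\xi\to0$.

(b) The lower bound is Proposition 1. Merging $I$ and $I'$ increases $W$ by
$$h(I,I')=\frac{\|m_I-m_{I'}\|^2}{1/p_I+1/p_{I'}}.\tag{3.2}$$
On the line, Ward's method merges only neighbours. Indeed, suppose that the cheapest pair $I,I'$ has cost $h$ and that a third mean lies between theirs. Its distances to $m_I$ and $m_{I'}$ exceed $\sqrt{h/p_I}$ and $\sqrt{h/p_{I'}}$, which contradicts (3.2).

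The clusters are therefore induced by intervals. Their intersections with $S_j$ shrink because $W\to0$. Every interval has negentropy $c_1$, so Proposition 2 completes the proof. ∎

#### 3.1.1 Auxiliary propositions

**Lemma 3.1.** *Almost surely, for every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $n$ and all bounded convex sets $B$,*
$$|P_n(B)-P(B)|\le\varepsilon\operatorname{vol}B+C_\varepsilon\frac{\ln n}{n}.$$

*Proof.* A convex set of volume zero lies in a hyperplane, so it contains at most $d$ sample points.

By John's theorem and Blaschke's selection theorem, for each $\eta>0$ there is $N$ with the following property. Every convex body $B$ admits polytopes $B'\subset\operatorname{int}B$ and $B''\supset\overline B$ with at most $N$ facets and $\operatorname{vol}(B''\setminus B')\le\eta\operatorname{vol}B$.

Polytopes with at most $N$ facets form a Vapnik–Chervonenkis class. The relative deviation inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) and the Borel–Cantelli lemma show that, eventually and uniformly on this class,
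$$|P_n-P|\le C\sqrt{P\ln n/n}+C\ln n/n\le\eta P+C'\ln n/n .$$
Since $f$ is bounded, the claim follows by taking $\eta$ small. ∎

**Lemma 3.2.** *Consider any finite data set with $\frac1n\sum\|x_i\|^s\le M$, where $s>2$. Every partition into $k\ge2$ clusters contains two clusters with $h(I,I')\le C_{d,s}M^{2/s}k^{-1-2/d}$. Consequently $W(\mathcal I_{n,K})\le C'_{d,s}M^{2/s}K^{-2/d}$ on both paths.*

*Proof.* Scale so that $M=1$, and let $h$ be the least merging cost. By Jensen's inequality, $\sum p_I\|m_I\|^s\le1$.

Set aside a cluster whose mean is closest to the origin. Let $k_j$ count the other clusters with $2^{j-1}<\|m_I\|\le2^j$, omitting the lower bound for $j=0$. If $k_j\ge1$, at least $k_j/2$ of these have $p_I\le C2^{-js}/k_j$.

Their means and the mean set aside lie in a ball of radius $2^j$. Hence two of these points are within $C2^jk_j^{-1/d}$ of each other. Since $h(I,I')\le\min(p_I,p_{I'})\|m_I-m_{I'}\|^2$, we get $h\le C2^{-j(s-2)}k_j^{-1-2/d}$. Solving for $k_j$ and summing over $j$ gives $k-1\le Ch^{-d/(d+2)}$.

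Summing the costs over $k>K$ bounds $W$ on the Ward path. On the $K$-means path $W$ is no larger. ∎

Let $I(i)$ be the cluster containing $i$, and put
$$\gamma_i=\ln\frac{(2\pi e)^{d/2}f(X_i)}{\rho_{I(i)}}.$$
Under (A), $\ln f(X_1)$ is integrable. Hence $\hat J(\mathcal I)=\frac1n\sum_i\gamma_i+o(1)$, uniformly in $\mathcal I$. The next lemma allows us to ignore small sets of indices.

**Lemma 3.3.** *Fix $\varepsilon>0$. For large $n$ the following holds.*

*(a) Every nonempty $I\subset[n]$ satisfies $\rho_I\le C\min(1,|I|^{1+d/2}/n)$.*

*(b) For every partition and every $E\subset[n]$ with $|E|\le\varepsilon n$, we have $\frac1n\sum_{i\in E}\gamma_i\ge-\omega(\varepsilon)$.*

*(c) Suppose in addition that $E$ is a union of clusters, that there are $K\le n^{d/(d+2)}$ clusters, and that $W=O(K^{-2/d})$. Then $\frac1n\sum_{i\in E}\gamma_i\le\omega(\varepsilon)$.*

*Proof.* (a) The bound $C|I|^{1+d/2}/n$ follows from $\Lambda_I\succeq\hat V/|I|$, and it settles the case $|I|\le\ln^2n$. By Markov's inequality, at least half of the points of $I$ lie in the ellipsoid $\{(x-m_I)^t\Lambda_I^{-1}(x-m_I)\le2d\}$. Lemma 3.1 gives $p_I\le C\sqrt{\det\Lambda_I}+C\ln n/n$, which settles the other case.

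(b) By integrability, $\frac1n\sum_{i\in E}|\ln f(X_i)|\le\omega(\varepsilon)$ for large $n$. We combine this with (a).

(c) We have $\sum_Ip_I\operatorname{tr}\Lambda_I=W+K\operatorname{tr}\hat V/n\le CK^{-2/d}$. With $q=|E|/n$, Jensen's inequality gives
$$\sum_{I\subset E}p_I\ln\frac1{\rho_I}\le\frac{dq}2\ln\frac{CK^{-2/d}}{dq}+q\ln\frac Kq\le C'q\ln\frac eq .\qquad∎$$

*Proof of Proposition 1.* Choose $\eta_n\to0$ with $W(\mathcal I_n)/\eta_n\to0$. For large $n$, all but $3\xi n$ indices $i$ have the following properties, where $I=I(i)$:

- $X_i$ lies in some $S_j$, at a distance from its boundary that is bounded below independently of $n$;
- $\|X_i-m_I\|^2\le\eta_n$ and $\operatorname{tr}V_I\le\eta_n$.

We claim that for these indices, eventually,
$$\rho_I\le(1+3\xi)\,\omega_d(d+2)^{d/2}f_j.\tag{3.3}$$
If $|I|\le\ln^2n$, this follows from Lemma 3.3(a). Otherwise $\Lambda_I\to0$ uniformly. Define $r_*$ by $\rho_I=(1+2\xi)f_j\omega_dr_*^d$; it is bounded by Lemma 3.3(a).

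For $r\le r_*$, the ellipsoid $\{(x-m_I)^t\Lambda_I^{-1}(x-m_I)\le r^2\}$ lies in $S_j$. By Lemma 3.1 it contains a fraction at most $(r/r_*)^d+o(1)$ of $I$. Hence
$$d\ge\operatorname{tr}(\Lambda_I^{-1}V_I)\ge\int_0^{r_*}2r\big(1-(r/r_*)^d\big)\,dr-o(1)=\frac{d}{d+2}r_*^2-o(1).$$
This proves (3.3), which implies $\gamma_i\ge c_d-3\xi$. Lemma 3.3(b) now gives the first assertion.

For the second assertion, note that at least half of the points belong to clusters with $\operatorname{tr}V_I\le2W$. At least half of such a cluster lies in a ball of radius $2\sqrt W$. By Lemma 3.1, $|I|\le Cn^{1-\alpha}=Cn^{1/(d+2)}$, and so $\rho_I\le Cn^{-1/2}$. Since $\rho_I\le C$ for all clusters, $\mathcal D\le-\frac14\ln n+C$. ∎

*Proof of Proposition 2.* Call a cell $A$ *good* if it lies in some $S_j$ and $\operatorname{vol}A\ge n^{-\beta}$. Cells that meet $\partial S_j$ cover a vanishing part of $S_j$, and $K_nn^{-\beta}\to0$. Hence good cells cover all but $o(1)$ of each $S_j$.

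Let $A\subset S_j$ be good, with cluster $I$. By Lemma 3.1, for large $n$,
$$|P_n(B)-f_j\operatorname{vol}B|\le2\xi f_j\operatorname{vol}A\quad\text{for all convex }B\subset\overline A .$$
Thus $p_I=(1+O(\xi))f_j\operatorname{vol}A$.

Let $y$ be an affine function with mean $0$ and variance $1$ on $A$. Its distribution functions on $I$ and on $A$ differ by $O(\xi)$, and $|y|\le C_d$. Its variance on $I$ is therefore $1+O(\xi)$. So $V_I=(1+O(\xi))\operatorname{Cov}A$ as quadratic forms, and for $i\in I$
$$\gamma_i=J(A)+\tfrac12\ln\frac{\det\Lambda_I}{\det V_I}+O(\xi).\tag{3.4}$$
The middle term is nonnegative. The clusters of the remaining cells contain a fraction $O(\xi)+o(1)$ of the points. We sum (3.4), use $0\le J\le C_d$ for convex bodies, and apply Lemma 3.3(b). This proves the lower bound.

Now let $K=K_n=o(n^{d/(d+2)})$. Choose $\eta_n\to0$ so slowly that $\eta_n^{d+2}nK^{-1-2/d}\to\infty$. Discard also the good cells with $\operatorname{vol}A<\eta_n/K$ or $\operatorname{tr}V_I>K^{-2/d}/\eta_n$. Their total mass and volume tend to zero.

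For the remaining cells, $J(A)\ge c_d$ gives $\det V_I\ge c(\eta_n/K)^2$. The least eigenvalue of $V_I$ is then at least $c\eta_n^{d+1}K^{-2/d}$. Also $|I|\ge cf_j\eta_nn/K$. The product of these two bounds tends to infinity, so the middle term of (3.4) tends to zero uniformly. Lemma 3.3(c) gives the upper bound. ∎

*Proof of Proposition 3.* Write $K=K_n$ and $W_n=W(\mathcal I_{n,K})$. We first show that
$$\limsup K^{2/d}W_n\le dG_d\,\zeta^{1+2/d}.\tag{3.5}$$
Fix a small $\varepsilon>0$ and a large cube $T$. Let $F$ be the union of a $P$-optimal set of $\lfloor(1-2\varepsilon)K\rfloor$ points and a regular grid of at most $\varepsilon K$ points in $T$. Then $\delta_F=O(K^{-1/d})$ on $T$.

Divide $T$ into cubes $Q$ of volume of order $n^{-\beta}$. On each of them $\delta_F^2$ oscillates by $o(K^{-2/d})$, and $\sum_Q|P_n(Q)-P(Q)|\to0$ by Lemma 3.1. Hence
$$\int_T\delta_F^2\,dP_n\le\int\delta_F^2\,dP+o(K^{-2/d}).$$
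By Lemma 3.2, a further $\lfloor\varepsilon K\rfloor$ centres serve the points outside $T$ at a cost of at most $CP_n(T^c)^{1-2/s}(\varepsilon K)^{-2/d}$. We apply (2.1), let $T$ increase to $\mathbb R^d$, and then let $\varepsilon\to0$. This proves (3.5).

Divide each $S_j$ in the same way. Each small cube satisfies $P_n(Q)\ge(1-o(1))f_j\operatorname{vol}Q$, and $\delta_{F_n}$ is 1-Lipschitz. Therefore
$$\Big(\sum_jf_j\int_{S_j}\delta_{F_n}^2\Big)^{1/2}\le(1+o(1))\sqrt{W_n}+o(K^{-1/d}).\tag{3.6}$$
In particular $\sup_{S_j}\delta_{F_n}\to0$. So eventually no cell meets two of the cubes, and the numbers $k_j=|F_{n,j}|$ have sum at most $K$.

Put $t_j=t_{S_j}(F_{n,j})$ and $a_j=f_j^{d/(d+2)}\operatorname{vol}S_j$. By (3.5) and (3.6),
$$\sum_jt_j\,a_j^{1+2/d}(k_j/K)^{-2/d}\le\zeta^{1+2/d}+o(1).$$
Hölder's inequality gives $\sum_ja_jt_j^{d/(d+2)}\le\zeta+o(1)$, while $\sum_ja_j\ge(1-2\xi)\zeta$ by (3.1). Thus
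$$\sum_ja_j\big(t_j^{d/(d+2)}-1\big)\le2\xi\zeta+o(1).$$
All terms are nonnegative, and $P(S_j)\le Ca_j$ because $f$ is bounded. The claim follows. ∎

### 3.2 Levels with a bounded number of clusters

**Definition.** A *soft partition* is a finite family $u=(u_j)$ of nonnegative functions with positive integrals and $\sum_ju_j=f$. Its *label* is a random index $Y$ with $\mathbb P(Y=j\mid X)=u_j(X)/f(X)$, where $X\sim P$. Its *fit* is the family $(b_j)$, where $b_j$ is the multiple of a Gaussian density with the same mass, mean and covariance as $u_j$. We put
$$J_P(u)=\mathbb E\ln\frac{f(X)}{b_Y(X)}.$$

For $u_j=f\mathbf 1_{A_j}$ this equals $J_P(\mathcal A)$. In general, if $u_j$ has mass $q_j$ and covariance $V_j$, then
$$J_P(u)=\tfrac d2\ln(2\pi e)+\int f\ln f-\sum_jq_j\ln\frac{q_j}{\sqrt{\det V_j}}.\tag{3.7}$$
The last sum is the population functional $\overline\Delta_P$ of Noble and Rajkowski.

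**Lemma 3.4.** *Fix $K$. Every sequence of partitions $\mathcal I_n$ into $K$ clusters has a subsequence along which the restrictions of $P_n$ to the clusters converge weakly. The nonzero limits form a soft partition $u$, and $\liminf\hat J(\mathcal I_n)\ge J_P(u)$. If no limit is zero, then $\hat J(\mathcal I_n)\to J_P(u)$. On the $K$-means path no limit is zero, and $u$ is an optimal $K$-partition.*

*Proof.* The restrictions are dominated by $P_n$. So they are tight, their second moments are uniformly integrable, and their limits sum to $P$.

For a nonzero limit the covariance is nonsingular, and $p_I\ln\rho_I$ converges to the corresponding term of (3.7). For a zero limit, $p_I\ln\rho_I\le p_I\ln C\to0$ by Lemma 3.3(a).

Empirically optimal sets of $K$ centres converge along subsequences to $P$-optimal sets of $K$ distinct points (Pollard, 1982; Graf and Luschgy, 2000, Section 4). Their Voronoi cells have positive probability and null boundaries. This gives the last assertion. ∎

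*Proof of Theorem 2.* (a) By Lemma 3.4, $\limsup\hat J(\mathcal I_{n,\hat K_n})\le\inf_KJ_K^+<\ell_d^-$. Theorem 1 excludes a subsequence along which $\hat K_n\to\infty$. The second assertion follows from Lemma 3.4 at level $L$.

(b) We have $\liminf\hat J(\mathcal I_{n,K})\ge J_K^->\ell_d^+\ge\limsup\hat J(\mathcal I_{n,\lceil\ln n\rceil})$.

(c) For large $n$ every group has empirical weight greater than $w/2$.

Consider $K$-means first. The true groups have $W\le R^2$. Hence an optimal solution has, for each group, a centre within $R\sqrt{2/w}$ of one of its points. This centre is within $(1+\sqrt2)R/\sqrt w$ of every point of the group, and at least $(4-\sqrt2)R/\sqrt w$ from the other groups. So these $K_0$ centres are distinct and induce the true groups.

For Ward's method, suppose that more than $K_0$ clusters remain and that each lies within a group. Consider a pair from different groups, and let $I$ be the lighter one. By (3.2), merging them costs at least $8p_IR^2/w$. If $I$ is not a whole group, it has a partner in its own group at cost at most $p_IR^2$. If it is a whole group, the cost exceeds $4R^2$, which is more than that of any merge within a group. So the next merge is within a group.

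On both paths, therefore, $\hat J(\mathcal I_{n,K_0})\to\bar J$. The remaining claims follow from Theorem 1, as in (a) and (b). ∎

**Example 3.5.** Take the $K$-means path for a separated mixture in the plane.

If the groups are uniform on convex polygons with at most five sides, then (2.2) gives $\bar J\ge\ln(\pi e\kappa_5)>\ell_2^+$. The true number is eventually never selected.

If $P$ is uniform on a union of $K_0$ ellipses, then $\bar J=c_2=1-\ln2<\ell_2^-$, so $\hat K_n$ is bounded. For $K\ne K_0$, some cell of an optimal $K$-partition meets the support in a set that is not an ellipse. Hence $J_P>c_2$ for this partition. By Lemma 3.4, $\hat K_n=K_0$ eventually.

**Example 3.6.** Suppose that each group of a separated mixture has independent coordinates, each with negentropy at least $\eta>0$. Then $\bar J\ge\eta d$. On the $K$-means path the true number is eventually rejected whenever $\eta d>c_d+\ln2$, which holds for all large $d$.

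**Example 3.7.** Let $P$ be exponential. We show that $\hat K_n\to\infty$ on both paths.

Up to an affine map, the conditional law on a bounded interval has density proportional to $e^{tx}$ on $[-1,1]$, with $t>0$. Its variance is $v(t)=t^{-2}-\sinh^{-2}t$, and its entropy has derivative $-tv(t)$. Hence its negentropy has derivative $\frac v2\big(2t-(1/v)'\big)$. This is positive, because $1/v-t^2=t^4/(\sinh^2t-t^2)$ has negative derivative.

So every interval, bounded or not, has conditional negentropy greater than $c_1$. By Lemma 3.4 and Theorem 1, every fixed level is eventually beaten by level $\lceil\ln n\rceil$.

## 4 Nearly Gaussian clusters

To prove Theorem 3 we must compare finitely many levels. We first show that two levels with small deficits can differ only on a set of small probability. We then show that neither method spends a cluster on such a set.

The first step is an identifiability statement. Statements of this type, with constants that depend on the number of components, are proved by Diakonikolas, Hopkins, Kane and Karmalkar (2020). Our argument uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986). It also restricts polynomials to curves, in the spirit of Nazarov, Sodin and Volberg (2002).

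**Lemma 4.1.** *Let $\nu$ be a Gaussian law and let $q_1,\dots,q_N$ be polynomials of degree at most two. Let $G$ be the disjoint union of Borel sets $G_j$, where on $G_j$ we have $|q_j|\le1$ and $|q_l|\ge2$ for all $l\ne j$. Then $\nu(G_j^c)\le130\,\nu(G^c)$ for some $j$.*

*Proof.* We may assume that $\nu$ is centred. Let $X,X'$ be independent with law $\nu$. The process $X_\theta=X\cos\theta+X'\sin\theta$ is stationary.

Suppose that $X\in G_j$ and $X'\in G\setminus G_j$. Let $\theta_1\in(0,\pi/2]$ be the first time at which $|q_j(X_\theta)|=2$. Put $t=\tan(\theta/2)$ and $t_1=\tan(\theta_1/2)$. Then $Q(t)=(1+t^2)^2q_j(X_\theta)$ is a polynomial of degree at most four. Its maximum modulus on $[0,t_1]$ is $H=2(1+t_1^2)^2$, attained at $t_1$.

Markov's polynomial inequality gives $|Q'|\le32H/t_1$ on this interval. So $|Q|>H/2$ for $63t_1/64<t<t_1$. For these $t$ we have $1<|q_j(X_\theta)|<2$, and hence $X_\theta\notin G$. Since $1\le d\theta/dt\le2$, the process spends at least a fraction $1/128$ of $[0,\theta_1]$ outside $G$.

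By the maximal ergodic inequality, such an initial interval exists with probability at most $128\,\nu(G^c)$. Consequently
$$\max_j\nu(G_j)\ge\sum_j\nu(G_j)^2\ge1-130\,\nu(G^c).\qquad∎$$

**Proposition 4.** *Let $u,u'$ be soft partitions of $P$ with labels $Y,Y'$, conditionally independent given $X$. Then there is a map $\pi$ such that*
$$\mathbb P\big(Y'\ne\pi(Y)\big)\le3\cdot10^4\big(J_P(u)+J_P(u')\big).$$

*Proof.* Let $(a_k)$ and $(b_j)$ be the two fits, with pointwise maxima $a^*$ and $b^*$. Put
$$D_a=(\sqrt f-\sqrt{a^*})^2+\sum_ka_k-a^*,$$
define $D_b$ in the same way, and let $D=D_a+D_b$. From $\ln z\ge2(1-z^{-1/2})$ we get $\mathbb E\ln(f/a^*)\ge2-2\int\sqrt{fa^*}=\int D_a$. The same holds for $b$, and therefore
$$J_P(u)+J_P(u')\ge\int D+\mathbb P(a_Y\le a^*/e)+\mathbb P(b_{Y'}\le b^*/e).\tag{4.1}$$

Let $E_k=\{D\le a_k/100\}$. At every point, the $a_k$ other than a largest one sum to at most $D$. Hence $\sum_k\int_{E_k^c}a_k\le101\int D$.

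On $E_k$ we have $a_k=a^*$ and $|\sqrt{b^*}-\sqrt{a_k}|\le\sqrt{2D}\le0.15\sqrt{a_k}$. Moreover, all other $a_l$ and all but one of the $b_j$ are at most $a_k/100$ there.

We may thus apply Lemma 4.1 to the normalised $a_k$, with $G=E_k$ and $q_j=\ln(b_j/a_k)$. It gives an index $\pi(k)$ and a set $H_k\subset E_k$ on which $b^*=b_{\pi(k)}$, such that $\int_{H_k^c}a_k\le130\int_{E_k^c}a_k$. Since $f\le2a^*+2D$,
$$\mathbb P\Big(X\notin\bigcup_kH_k\Big)\le(2\cdot130\cdot101+2)\int D .$$
If $X\in H_k$ and $(Y,Y')\ne(k,\pi(k))$, then one of the two events in (4.1) occurs. The claim follows. ∎

*Proof of Theorem 3(a).* Since $10^{-9}<c_d$, Theorem 2 shows that $\hat K_n$ is bounded. Suppose that some $K\ne K_0$ is selected infinitely often. Lemma 3.4 gives an optimal $K_0$-partition $(A_k)$ and an optimal $K$-partition $(B_j)$, both with $J_P\le10^{-9}w^2$. We shall improve $(B_j)$ by moving one centre.

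Apply Proposition 4 in both directions. We obtain maps $\pi$ and $\pi'$ with error probabilities at most $6\cdot10^{-5}w^2$. Then $\pi'\pi(Y)\ne Y$ with probability less than $w$, so $\pi'\pi$ is the identity. Thus $\pi$ is injective and $K>K_0$. Renumber the cells so that $\pi(k)=k$, and let $B_0$ be an unmatched cell. Let $z_j$ be the centre of $B_j$.

Let $p_k=P(A_k)$. Let $m_k$, $\lambda_k$ and $\phi_k$ be the mean, the largest covariance eigenvalue and the fitted Gaussian density of $P(\cdot\mid A_k)$. Put
$$g_k=\frac{f\mathbf 1_{A_k\cap B_k}}{p_k},\qquad\varepsilon_k=P(B_k^c\mid A_k),\qquad\theta_k=\sqrt{J\big(P(\cdot\mid A_k)\big)}+\sqrt{\varepsilon_k}.$$
Since $\sum1/p_k\le w^{-2}$, the Cauchy–Schwarz inequality gives $\sum\theta_k\le0.008$.

The squared Hellinger distance is at most the Kullback–Leibler divergence, so $\|\sqrt{\phi_k}-\sqrt{g_k}\|_2\le\theta_k$. Also $\phi_k-g_k\le2\sqrt{\phi_k}(\sqrt{\phi_k}-\sqrt{g_k})$. Hence, for $\psi\ge0$,
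$$\int\psi\,(\phi_k-g_k)\le2\theta_k\Big(\int\psi^2\phi_k\Big)^{1/2}.$$
For a unit vector $v$, let $y$ be $\langle v,x-m_k\rangle$ divided by its standard deviation under $P(\cdot\mid A_k)$. The choices $\psi=\mathbf 1_{y\ge1}$ and $\psi=y^2$ give
$$P\big(B_k\cap\{y\ge1\}\mid A_k\big)\ge\tfrac18,\qquad\mathbb E\big(y^2\mathbf 1_{B_k^c}\mid A_k\big)\le3.5\,\theta_k.\tag{4.2}$$
Let $M=\max_kp_k\max(\lambda_k,\|m_k-z_k\|^2)$.

*Removing a centre.* Delete $z_0$ and assign $T_k=A_k\cap B_0$ to $z_k$. If $T_k$ has conditional mean $\bar x_k$, its cost increases by at most
$$P(T_k)\|\bar x_k-z_k\|^2\le2P(T_k)\|\bar x_k-m_k\|^2+2p_k\varepsilon_k\|m_k-z_k\|^2\le9\theta_kM .$$
Here we used the second part of (4.2) in the direction of $\bar x_k-m_k$. The total increase is at most $0.072M$.

*Adding a centre.* Take $k$ attaining $M$. Let $v$ be a top eigenvector or the direction of $m_k-z_k$, according to which term attains the maximum. Choose its sign so that $\langle v,m_k-z_k\rangle\ge0$.

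By (4.2), the set $A_k\cap B_k\cap\{y\ge1\}$ has probability at least $p_k/8$. Its conditional mean is at distance at least $\sqrt{M/p_k}$ from $z_k$. A new centre at this mean lowers the cost by at least $M/8$.

Since $1/8>0.072$, this contradicts the optimality of $(B_j)$. ∎

*Proof of Theorem 3(b).* We verify the assumption of (a). This is trivial for $K_0=1$, so let $K_0\ge2$. Scale so that $\sigma=1$. Write $X=\mu_Z+\xi$, where $Z$ is the component. Let $\Delta_{kl}=\|\mu_k-\mu_l\|$, $\Delta=\min_{k\ne l}\Delta_{kl}$ and $\tau=2K_0\Delta e^{-\Delta^2/512}$.

Let $F$ be an optimal set of $K_0$ centres, and put
$$e_k=\mathbb E\Big[\min_{v\in F-\mu_k}\big(\|v\|^2-2\langle\xi,v\rangle\big)\,\Big|\,Z=k\Big].$$
Comparison with the true means gives $\sum p_ke_k\le0$.

Let $n_k$ count the vectors $v\in F-\mu_k$ with $\|v\|<\Delta/2$. For every other $v$,
$$\|v\|^2-2\langle\xi,v\rangle\ge\Delta^2/8-\big(2\langle\xi,v\rangle-\|v\|^2/2\big)_+,$$
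and the last term has expectation at most $\Delta e^{-\Delta^2/128}$. There are three cases.

- If $n_k=0$, then $e_k\ge\Delta^2/8-\tau$.
- If $n_k\ge2$, we use $\|v\|^2-2\langle\xi,v\rangle\ge-\langle\xi,v/\|v\|\rangle^2$ for the nonzero near vectors. This gives $e_k\ge-n_k-\tau\ge-2(n_k-1)-\tau$.
- If $n_k=1$, with near vector $v_k$, then $e_k\ge\min(\|v_k\|^2,\Delta^2/16)-\tau$. Indeed, $-2\langle\xi,v_k\rangle$ is centred, and its expected excess over $\Delta^2/16$ is at most $\Delta e^{-\Delta^2/512}$.

Let $N$ be the number of $k$ with $n_k=0$. Since $\sum n_k\le K_0$, we have $\sum(n_k-1)_+\le N$. Therefore
$$N\Big(\frac{w\Delta^2}8-2w'\Big)+w\sum_{k:\,n_k=1}\min\Big(\|v_k\|^2,\frac{\Delta^2}{16}\Big)\le\tau .$$
For large $C_*$ we have $\tau<w$ and $w\Delta^2/8\ge3w'$. Hence $N=0$, and each $\mu_k$ has exactly one centre within distance $1$.

Let $Y$ be the index of the cell containing $X$. For $l\ne k$ we then have $\mathbb P(Y=l\mid Z=k)\le e^{-\Delta_{kl}^2/32}$. In particular, every cell has probability at least $w/2$.

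Let $a_k$ be $p_k$ times the density of the $k$-th component. The fit maximises $\mathbb E\ln b_Y(X)$ among families of weighted Gaussian densities of total mass one. Hence
$$J_P(\operatorname{Vor}F)\le\mathbb E\ln\frac{f(X)}{a_Y(X)}=H(Z\mid X)+\mathbb E\ln\frac{a_Z(X)}{a_Y(X)}.$$
We bound the conditional entropy $H(Z\mid X)$ by Fano's inequality. Given $Z=k$, the $L^2$ norm of $\ln(a_k/a_l)(X)$ is at most $\ln(1/w)+C\kappa(d'+\Delta_{kl}^2)$. The dimension is absent for equal covariances because the quadratic terms then cancel.

The Cauchy–Schwarz inequality on the events $\{Y=l\}$ now gives
$$J_P(\operatorname{Vor}F)\le C\kappa d'w^{-2}e^{-\Delta^2/100},$$
with an absolute constant $C$. For large $C_*$ this is at most $10^{-9}(w/2)^2$. ∎

*Proof of Theorem 3(c).* By the proof of Theorem 2(c), Ward's method acts separately within the groups until $K_0$ clusters remain. We first show that the last merge within a group joins two parts of comparable size.

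Consider the sample of one group on its own, centred and scaled to total variance $1$. For large $n$ its fourth moment is at most $2B$. Let $h_k$ be the cost of passing from $k$ to $k-1$ clusters. Successive costs in Ward's method do not decrease (Milligan, 1979). Lemma 3.2 with $s=4$ therefore gives
$$1=\sum_{k\ge2}h_k\le\sum_{k\ge2}\min\big(h_2,\ C_{d,4}\sqrt{2B}\,k^{-1-2/d}\big).$$
So $h_2$ is bounded below in terms of $d$ and $B$.

If the smaller of the last two clusters has relative weight $p$ and mean $m$, then $h_2\le2p\|m\|^2\le2\sqrt{2Bp}$. Hence $p\ge\varepsilon_0$ for some $\varepsilon_0=\varepsilon_0(d,B)\in(0,1)$.

Take $c(d,B)=10^{-5}\varepsilon_0$. By Theorem 2, $\hat K_n$ is bounded. Suppose that $K\ne K_0$ is selected infinitely often. Lemma 3.4 gives a limiting soft partition $u$ with at most $K$ parts and $J_P(u)\le\bar J$. By Proposition 4, its label and the true group each predict the other with error at most $6\cdot10^4\bar J<\varepsilon_0w$.

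If $K<K_0$, some group is never predicted, so the error is at least $w$. If $K>K_0$, then along a subsequence a fixed group is split, and no cluster contains more than a fraction $1-\varepsilon_0$ of it. The error is then at least $\varepsilon_0w$. Both cases are contradictions. ∎

## 5 Discussion

On the $K$-means path the score needs no upper bound on $K$ when the clusters are close to Gaussian. Its tolerance is limited, however. The mean negentropy of the selected clusters cannot exceed about $\frac12\ln d$, and separating the groups further does not help.

Several questions remain open.

- For $d\ge3$ we have not proved that $\ell_d^-=\ell_d^+$. This would follow if most cells of nearly optimal quantizers were close in shape to one fixed polytope, which is a strong form of the conjecture of Gersho (1979).
- Our $K$-means results concern global optima, and do not cover arbitrary local optima of Lloyd's algorithm.
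- For Ward's method we have no upper threshold when $d\ge2$. Exact recovery is proved only for separated groups with bounded supports. Großwendt, Röglin and Schmidt (2019) give related conditions under which the dendrogram contains the optimal clustering.
- The constants in Theorem 3 have not been optimised, and all our statements are asymptotic in $n$.
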